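# A SHORT PROOF OF THE NORMAL LIMIT IN ADDITIVE MODELS WITH PARAMETRICALLY LINKED COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carroll, Härdle and Mammen showed that the parameter linking the components of an additive regression model can be estimated at the parametric rate without undersmoothing. We give one short proof for both of their estimators, based on an exact identity and two elementary variance bounds. As in their theorem, the data are independent and the first step is assumed to have a linear stochastic expansion. We drop their differentiability conditions. We make explicit that the parameter must be identified, and we take the kernel and, where the weights are positive, the marginal densities to be bounded. If the parameter is zero, the errors-in-variables estimator also needs a condition on the weights, and an example shows that the original statement fails without one. Under further Lipschitz, moment and mixing conditions the argument extends to autoregression.

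*Key words and phrases:* Additive Models; Asymptotic Normality; Autoregression; Errors in Variables; Estimating Equations; Undersmoothing.

*Short title.* Linked Additive Models: A Short Proof

## 1 INTRODUCTION

Additive models (Hastie and Tibshirani, 1990) whose components are multiples of one function arise in the study of volatility. For a response $Y$ and regressors $\mathbf X=(X_1,\dots,X_J)^T$, $J\ge2$, the model is

$$E(Y|\mathbf X)=a+\sum_{j=1}^J m_j(X_j),\qquad m_j=\beta_0^{j-1}m. \tag{1}$$

Carroll, Härdle and Mammen (1999, 2002), henceforth CHM, estimate the $m_j$ without using the link, and then fit $\beta_0$ by least squares or by an errors-in-variables criterion. Their main result, Theorems 1 and 2 of the 1999 paper, gives the $n^{1/2}$ normal limits of these estimators for independent data and a bandwidth $h\sim n^{-1/5}$. All our comparisons refer to that version. Later work on such models uses other estimators, based on profile likelihood (Linton and Mammen, 2005) or on splines (Wang, Feng, Song and Yang, 2012). We know of no other proof of the CHM theorems.

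CHM treat the estimators separately. In each case they expand the estimating equation, examine the terms of its derivative, and approximate a double sum by kernel expansions. Consistency is taken for granted. We shorten the argument in two ways.

First, both estimators solve an equation whose coefficient vector is orthogonal to $(1,\beta,\dots,\beta^{J-1})^T$ for *every* $\beta$. This turns the equation into an exact identity for the estimation error, in which the smoothing bias is only a factor tending to one. No second derivative of the criterion is computed, and no preliminary rate is needed. Second, because the bandwidth is not small, the trivial bound $K_h\le C/h$ controls the stochastic remainders. The shape of the kernel matters only in one final application of dominated convergence.

Several ingredients are known. CHM observed that the bias terms cancel. Holding a profiled linear parameter fixed while differentiating is familiar from separable least squares (Golub and Pereyra, 1973). The use of an $o_P(n^{-1/4})$ first-step error, followed by projection of a double sum, is standard (Newey and McFadden, 1994, Section 8). For dependent data we integrate by parts against the empirical distribution function, as do Beutner and Zähle (2012) and Radulović and Wegkamp (2017).

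Section 2 puts the two estimators in a common form. Section 3 states the theorem for regression, and Section 4 gives an extension to autoregression. Section 5 contains some remarks. The assumptions and proofs are collected in the appendix.

## 2 THE TWO METHODS

We observe $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, and have first-step estimates $\widehat{\mathbf m}=(\widehat m_1,\dots,\widehat m_J)^T$. Let $\mu_n$ put mass $1/n$ at each of the $nJ$ points $X_{ik}$. Its expectation $\mu$ has density $f=f_1+\dots+f_J$, where $f_k$ is the density of $X_k$. Given weight functions $w_j\ge0$, put

$$W(x)=\operatorname{diag}\{w_j(x)\},\qquad |y|_W^2=y^TWy,\qquad B=\Big\{x:\sum_jw_j(x)>0\Big\}.$$

Write $b(\beta)=(1,\beta,\dots,\beta^{J-1})^T$, $b_0=b(\beta_0)$ and $b_0'=b'(\beta_0)$.

### 2.1 The Criteria

Each estimator $\widehat\beta$ minimizes, over a parameter set $\Theta$ that may be all of $\mathbb R$,

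$$Q_n(\beta)=\int\big|\widehat{\mathbf m}-b(\beta)\,\gamma_\beta^T\widehat{\mathbf m}\big|_W^2\,d\mu_n. \tag{2}$$

*Least squares* (LS) takes $\gamma_\beta=(1,0,\dots,0)^T$, which gives CHM's criterion (8). The weight $w_1$ then plays no role, and we set $w_1=w_2+\dots+w_J$.

*Errors in variables* (EIV) takes $\gamma_\beta=Wb(\beta)/|b(\beta)|_W^2$, with $0/0=0$, which gives their criterion (5). Here $\gamma_\beta^Ty$ minimizes $|y-b(\beta)g|_W^2$ over scalars $g$.

### 2.2 A Common Estimating Equation

Define the vector function $\ell_\beta(x)$ by

$$\ell_\beta^T=b'(\beta)^TW\{I-b(\beta)\gamma_\beta^T\}.$$

At each $x$, either $\gamma_\beta^Tb(\beta)=1$ or $Wb(\beta)=0$. Hence

$$\ell_\beta^Tb(\beta)=0\qquad\text{for all }\beta\text{ and }x. \tag{3}$$

Let $\widehat g=\gamma_{\widehat\beta}^T\widehat{\mathbf m}$. The polynomial $\beta\mapsto\int|\widehat{\mathbf m}-b(\beta)\widehat g|_W^2\,d\mu_n$ equals $Q_n$ for LS. For EIV it is at least $Q_n$, with equality at $\widehat\beta$. In both cases it is minimized over $\Theta$ at $\widehat\beta$. If $\widehat\beta$ is an interior point, differentiation gives

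$$\int\widehat\lambda^T\widehat{\mathbf m}\,d\mu_n=0,\qquad\text{where }\widehat\lambda=\widehat g\,\ell_{\widehat\beta}. \tag{4}$$

## 3 ASYMPTOTIC THEORY FOR INDEPENDENT DATA

Let $\epsilon_i=Y_i-E(Y_i|\mathbf X_i)$, $\sigma^2(\mathbf X)=\operatorname{Var}(Y|\mathbf X)$ and $K_h=h^{-1}K(\cdot/h)$. The hypothesis on the first step is CHM's expansion (9). In vector form it says that, uniformly on $B$,

$$\widehat{\mathbf m}(x)=b_0\{m(x)+\tfrac12h^2r(x)\}+N(x)+\bar t+o_P(n^{-1/2}). \tag{5}$$

Here $\bar t=n^{-1}\sum_it(\mathbf X_i)$ with $t=(t_1,\dots,t_J)^T$ and $Et(\mathbf X)=0$, and

$$N(x)=n^{-1}\sum_{i=1}^n\epsilon_i\kappa(\mathbf X_i,x),\qquad \kappa_j(\mathbf z,x)=K_h(z_j-x)u_j(\mathbf z,x)+v_j(\mathbf z,x).$$

For either method put $\lambda=m\,\ell_{\beta_0}$, which vanishes outside $B$, and define

$$D=\int m\,\lambda^Tb_0'\,d\mu,\qquad \tau(\mathbf z)=t(\mathbf z)^T\int\lambda\,d\mu,$$

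$$\phi(\mathbf z)=\sum_{j=1}^J\Big\{\lambda_j(z_j)f(z_j)u_j(\mathbf z,z_j)+\int\lambda_j(x)v_j(\mathbf z,x)\,d\mu(x)\Big\}.$$

**THEOREM 1** *Assume Condition A of Section 6.1. In particular, the data are i.i.d., (5) holds, $\beta_0$ is identified, $nh^4\to\infty$ and $nh^8\to0$. For either method, a minimizer of (2) exists with probability tending to one, and any choice $\widehat\beta$ of minimizer satisfies*

$$n^{1/2}(\widehat\beta-\beta_0)=D^{-1}n^{-1/2}\sum_{i=1}^n\{\epsilon_i\phi(\mathbf X_i)+\tau(\mathbf X_i)\}+o_P(1). \tag{6}$$

*Thus $n^{1/2}(\widehat\beta-\beta_0)$ has a centered normal limit with variance*

$$\Sigma=E\{\sigma^2(\mathbf X)\phi^2(\mathbf X)+\tau^2(\mathbf X)\}/D^2.$$

The bandwidth range includes $h\sim n^{-1/5}$. Section 6.4 checks that $\Sigma$ is CHM's $\Sigma_{LS}$ or $\Sigma_{EIV}$, after correction of two misprints.

Condition A asks for no derivatives of $m$, $w_j$, $u_j$ or the design density, and for only two moments of $\epsilon$. It spells out some conventions that CHM leave tacit:

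* the weights are nonnegative;
* the kernel is bounded, and the marginal densities are bounded on $B$;
* the expansion holds wherever the criterion uses it;
* the parameter is identified.

It also contains one correction. For EIV with $\beta_0=0$ we require $w_j\le Cw_1$. Section 6.5 shows that CHM's Theorem 2 is false in this case if the weights are unrestricted.

## 4 ASYMPTOTICS FOR AUTOREGRESSION

For a stationary series take $Y_i=X_i$ and $\mathbf X_i=(X_{i-1},\dots,X_{i-J})^T$, and let $n$ count the available pairs. Only the variance bounds and the central limit theorem in the proof have to be replaced.

**THEOREM 2** *Assume Condition B of Section 6.1, which replaces independence by strong mixing and adds a fourth moment and Lipschitz conditions. Then (6) holds for both methods. The limit of $n^{1/2}(\widehat\beta-\beta_0)$ is centered normal with variance $D^{-2}\sum_{k\in\mathbb Z}\operatorname{cov}(U_0,U_k)$, where $U_k=\epsilon_k\phi(\mathbf X_k)+\tau(\mathbf X_k)$.*

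This is the conclusion of CHM's Theorems 4 and 5, with $D_{EIV}$ in place of the misprinted $D_{LS}$ in the latter. Our mixing and moment conditions are weaker than theirs. However, we require $K$ and $v_j(\mathbf z,\cdot)$ to be Lipschitz, which they do not, so Theorem 2 does not contain those two theorems entirely. The condition on $v_j$ holds for their integration estimate, where $v_j$ does not depend on $x$.

## 5 DISCUSSION

Undersmoothing is unnecessary because $b_0(m+h^2r/2)$ satisfies the link with the same $\beta_0$ as $b_0m$ does. By (3), the bias can therefore enter only through products of errors. These are negligible when $h^2=o(n^{-1/4})$. The opposite requirement, $nh^4\to\infty$, is what makes the bound $K_h\le C/h$ sufficient. Thus the usual bandwidth is also a convenient one for the proof.

As in CHM's main theorem, (5) is a hypothesis. We do not revisit its verification for particular smoothers, or their result on estimating $m$.

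## REFERENCES

Beutner, E. and Zähle, H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. *Bernoulli*, 18, 803–822.

Carroll, R. J., Härdle, W. and Mammen, E. (1999). Estimation in an additive model when the components are linked parametrically. SFB 373 Discussion Paper 1999,1, Humboldt University, Berlin.

Carroll, R. J., Härdle, W. and Mammen, E. (2002). Estimation in an additive model when the components are linked parametrically. *Econometric Theory*, 18, 886–912.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13, 691–696.

Golub, G. H. and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10, 413–432.

Hastie, T. J. and Tibshirani, R. (1990). *Generalized Additive Models.* Chapman and Hall, London.

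Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7, 349–382.

Linton, O. and Mammen, E. (2005). Estimating semiparametric ARCH(∞) models by kernel smoothing methods. *Econometrica*, 73, 771–836.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics, Vol. IV*, 2111–2245. Elsevier, Amsterdam.

Radulović, D. and Wegkamp, M. (2017). Weak convergence of stationary empirical processes. arXiv:1704.07873.

Wang, L., Feng, C., Song, Q. and Yang, L. (2012). Efficient semiparametric GARCH modeling of financial volatility. *Statistica Sinica*, 22, 249–270.

## 6 APPENDIX

### 6.1 Assumptions

All functions are measurable. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Condition A**

(i) The $(Y_i,\mathbf X_i)$ are i.i.d., (1) holds, and $E\epsilon^2<\infty$.

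(ii) The weights are nonnegative and bounded, the set $B$ is bounded, and $m$ and $f$ are bounded on $B$.

(iii) Expansion (5) holds uniformly on $B$, with $r,u_j,v_j,t_j$ bounded and each $u_j(\mathbf z,\cdot)$ continuous.

(iv) $K$ is a bounded probability density with compact support, $nh^4\to\infty$ and $nh^8\to0$.

(v) $\Theta$ is closed, $\beta_0$ is an interior point, and $D>0$. If $\beta_0\ne0$ and $-\beta_0\in\Theta$, then $Q(-\beta_0)>0$, where $Q$ is (2) with $b_0m$ and $\mu$ in place of $\widehat{\mathbf m}$ and $\mu_n$.

(vi) For EIV with $\beta_0=0$, $w_j\le Cw_1$ for all $j$.

In (iii), values of $\widehat m_j$ that do not enter $Q_n$ may be redefined, so nothing is required of them. In (v), $D>0$ is needed for $\Sigma$ to be defined, and the last clause only says that the criterion can tell $\beta_0$ from $-\beta_0$.

**Condition B**

(i) The sequence $(Y_i,\mathbf X_i)$ is strictly stationary, with strong mixing coefficients satisfying $\sum_k\alpha(k)^{1/2}<\infty$. Model (1) holds and $E\epsilon^4<\infty$.

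(ii) A(ii)–(vi) hold.

(iii) $K$ and the $w_j$ are Lipschitz, $m$ is locally Lipschitz, and $u_j(\mathbf z,\cdot)$ and $v_j(\mathbf z,\cdot)$ are Lipschitz uniformly in $\mathbf z$.

### 6.2 Proof of Theorem 1

Put $\|y\|_n^2=\int_B|y|^2d\mu_n$ and write (5) as

$$\widehat{\mathbf m}=b_0m_h+\xi,\qquad m_h=m+\tfrac12h^2r,\qquad \xi=N+\bar t+o_P(n^{-1/2}).$$

For $\beta$ near $\beta_0$ we have $|b(\beta)|_W^2\ge c\sum_jw_j$. When $\beta_0=0$ this follows from A(vi), or from our choice of $w_1$ for LS. Hence $\gamma_\beta$, $\ell_\beta$ and their $\beta$-derivatives are uniformly bounded for such $\beta$ and $x\in B$.

*Step 1: two variance bounds.* We claim that

$$\|N\|_n=o_P(n^{-1/4}),\qquad \int\lambda^TN\,d(\mu_n-\mu)=o_P(n^{-1/2}). \tag{7}$$

Given all the regressors, the $\epsilon_i$ are independent and centered. Since $|\kappa|\le C/h$, it follows that $E\|N\|_n^2\le C/(nh^2)=o(n^{-1/2})$.

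The integral in (7) equals $n^{-1}\sum_i\epsilon_ic_i$, where $c_i=\int\lambda^T\kappa(\mathbf X_i,\cdot)\,d(\mu_n-\mu)$. Given $\mathbf X_i$, the variable $c_i$ is an average of $n$ independent terms bounded by $C/h$, all but the $i$th of which are centered. So $E(c_i^2|\mathbf X_i)\le C/(nh^2)$, and

$$E\Big(n^{-1/2}\sum_i\epsilon_ic_i\Big)^2=E\{\sigma^2(\mathbf X_1)c_1^2\}\le C/(nh^2)\to0.$$

This proves (7). As $\bar t=O_P(n^{-1/2})$, we obtain

$$\delta:=\|\xi\|_n+h^2=o_P(n^{-1/4}),\qquad \|\widehat{\mathbf m}-b_0m\|_n\le C\delta.$$

*Step 2: consistency.* The term $b_0m_h$ drops out of the criterion at $\beta_0$, so $Q_n(\beta_0)\le C\delta^2$. Take any $\beta\in\Theta$ with $Q_n(\beta)\le Q_n(\beta_0)$, and put $e=b_0m-b(\beta)\gamma_\beta^T\widehat{\mathbf m}$. The triangle inequality gives $\int|e|_W^2\,d\mu_n\le C\delta^2$. Since $e_{j+p}-\beta^pe_j=(\beta_0^p-\beta^p)m_j$,

$$|\beta^p-\beta_0^p|\Big(\int w_jw_{j+p}m_j^2\,d\mu_n\Big)^{1/2}\le C(1+|\beta^p|)\,\delta .$$

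Call $p\ge1$ *informative* if $\int w_jw_{j+p}m_j^2\,d\mu>0$ for some $j$. For such $p$, the law of large numbers and the last display give $\beta^p\to\beta_0^p$ in probability, uniformly over the $\beta$ under consideration. In the usual case $p=1$ is informative, and this is consistency.

For general weights we use A(v). Note that the $j$th coordinates of $\gamma_\beta$ and $\ell_\beta$ vanish at points of $B$ where $w_j=0$.

* Suppose no $p$ is informative. Then at $\mu$-almost every $x$ with $m(x)\ne0$ at most one weight is positive, and it can only be $w_1$ if $\beta_0=0$. There (3) forces $\ell_{\beta_0}=0$, contradicting $D>0$. So some $p$ is informative, and $|\beta|\to|\beta_0|$.
* If an odd $p$ is informative, the sign is determined too. If none is and $\beta_0\ne0$, then at almost every such $x$ the indices of the positive weights have the same parity. On those coordinates $b(-\beta_0)=\pm b_0$, so $Q(-\beta_0)=0$. By A(v), $-\beta_0$ lies outside the closed set $\Theta$.

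Thus $\{\beta\in\Theta:Q_n(\beta)\le Q_n(\beta_0)\}$ shrinks to $\beta_0$ in probability. As $Q_n$ is continuous near $\beta_0$, with probability tending to one minimizers exist and are interior. Also $\Delta:=\widehat\beta-\beta_0=o_P(1)$.

*Step 3: the identity.* Insert $\widehat{\mathbf m}=b_0m_h+\xi$ in (4), and use $\widehat\lambda^Tb(\widehat\beta)=0$ from (3). This gives, exactly,

$$\int m_h\widehat\lambda^T\{b(\widehat\beta)-b_0\}\,d\mu_n=\int\widehat\lambda^T\xi\,d\mu_n. \tag{8}$$

Since $\widehat\lambda=\ell_{\widehat\beta}\gamma_{\widehat\beta}^T\widehat{\mathbf m}$ and $\lambda=\ell_{\beta_0}\gamma_{\beta_0}^Tb_0m$, we have $\|\widehat\lambda-\lambda\|_n\le C(|\Delta|+\delta)$ with probability tending to one. Also $b(\widehat\beta)-b_0=\Delta\{b_0'+o_P(1)\}$. The left side of (8) is therefore $\Delta\{D+o_P(1)\}$, by the law of large numbers. By the Cauchy–Schwarz inequality, the right side differs from $\int\lambda^T\xi\,d\mu_n$ by at most $C(|\Delta|\delta+\delta^2)$. Absorbing $|\Delta|\delta$ on the left yields

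$$\Delta\{D+o_P(1)\}=\int\lambda^T\xi\,d\mu_n+o_P(n^{-1/2}). \tag{9}$$

*Step 4: the limit.* By (7) and the law of large numbers for $\int\lambda\,d\mu_n$, the right side of (9) is

$$\int\lambda^T(N+\bar t)\,d\mu+o_P(n^{-1/2})=n^{-1}\sum_i\{\epsilon_i\phi_h(\mathbf X_i)+\tau(\mathbf X_i)\}+o_P(n^{-1/2}),$$

where $\phi_h(\mathbf z)=\int\lambda(x)^T\kappa(\mathbf z,x)f(x)\,dx$. The $\phi_h$ are uniformly bounded, because $\lambda f$, $u_j$ and $v_j$ are bounded and $\int K_h=1$. Moreover $\phi_h(\mathbf z)\to\phi(\mathbf z)$ whenever each $z_j$ is a Lebesgue point of $\lambda_jf$. This holds almost surely for $\mathbf z=\mathbf X$. By dominated convergence,

$$E\Big\{n^{-1/2}\sum_i\epsilon_i(\phi_h-\phi)(\mathbf X_i)\Big\}^2=E\{\epsilon^2(\phi_h-\phi)^2(\mathbf X)\}\to0.$$

The central limit theorem now gives (6) and the normal limit. The cross term in the variance vanishes because $E(\epsilon|\mathbf X)=0$. ∎

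### 6.3 Proof of Theorem 2

We use two classical facts about centered variables $\zeta_i=\zeta(Y_i,\mathbf X_i)$ with $E\zeta_0^4<\infty$, under B(i). Davydov's (1968) inequality states that $|\operatorname{cov}(\zeta_0,\zeta_k)|\le C\alpha(k)^{1/2}(E\zeta_0^4)^{1/2}$ with a universal $C$. Hence

$$E\Big(n^{-1}\sum_i\zeta_i\Big)^2\le Cn^{-1}(E\zeta_0^4)^{1/2}. \tag{10}$$

Ibragimov's (1962) theorem states that $n^{-1/2}\sum_i\zeta_i$ has a centered normal limit, possibly degenerate, with variance $\sum_{k\in\mathbb Z}\operatorname{cov}(\zeta_0,\zeta_k)$.

Bound (10) gives the laws of large numbers used above and $\bar t=O_P(n^{-1/2})$. With dominated convergence of $E\{\epsilon^4(\phi_h-\phi)^4(\mathbf X)\}$, it also allows us to replace $\phi_h$ by $\phi$. It remains to prove (7).

The function $\lambda$ is Lipschitz. Indeed, $\ell_{\beta_0}$ is linear in the weights for LS. For EIV it is homogeneous of degree one in the weights, with bounded gradient on the convex cone of nonnegative weights satisfying $|b_0|_W^2\ge c\sum_jw_j$. Choose a Lipschitz function $\chi$ with $1_B\le\chi\le1$ that vanishes outside a compact interval $T$.

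Since $|\kappa|\le C/h$ and $|\partial_x\kappa|\le C/h^2$ almost everywhere, (10) gives

$$\sup_xE|N(x)|^2\le C/(nh^2),\qquad E\int_T|N'|^2dx\le C/(nh^4)\to0.$$

It follows that $\sup_T|N|\le C\{\int_T(|N|^2+|N'|^2)\,dx\}^{1/2}=o_P(1)$. Therefore $\int_T(H')^2dx=o_P(1)$ for both $H=\lambda^TN$ and $H=\chi|N|^2$.

Let $F_n(x)=(\mu_n-\mu)((-\infty,x])$. By (10), $E\int_TF_n^2\,dx\le C/n$. Integration by parts and the Cauchy–Schwarz inequality give

$$\int H\,d(\mu_n-\mu)=-\int_TH'F_n\,dx=o_P(n^{-1/2}).$$

The first choice of $H$ is the second claim in (7). The second choice gives $\|N\|_n^2\le\int\chi|N|^2d\mu+o_P(n^{-1/2})=o_P(n^{-1/2})$, which is the first claim. ∎

### 6.4 Agreement with the Variances of CHM

This section only translates notation. The symbols $\mathcal H_1,\mathcal H_2,\mathcal H_3,\mathcal M,\mathcal G,R_j,s,v_1^*$ are those of CHM, Section 3.

For LS,

$$\lambda_j=(j-1)\beta_0^{j-2}w_jm\quad(j\ge2),\qquad \lambda_1=-\sum_{j\ge2}\beta_0^{j-1}\lambda_j .$$

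Substitution gives $D=D_{LS}$, $\tau=\mathcal H_2$ and $\phi=\mathcal H_1$. In the $j$th summand of $\mathcal H_1$, the term $v_1^*$ must be formed with the weight $w_j$, as it is at the start of CHM's calculation of $R_{21}$. The printed definition uses $w_1$, on which the estimator does not depend.

For EIV put $S=|b_0|_W^2$ and $\psi=(I-b_0\gamma_{\beta_0}^T)b_0'$. Then $\lambda=mW\psi$, $s=S^{-2}$ and $R_j=-mS\psi_j$. Thus $D=\int m^2|\psi|_W^2\,d\mu=D_{EIV}$, once the stray letter $t$ in the printed $D_{EIV}$ is deleted. Since $\lambda^Tb_0=0$, every vector $y$ satisfies

$$\sum_{j,l}w_jsR_jw_l\big(\beta_0^{2l-2}y_j-\beta_0^{l+j-2}y_l\big)=-\lambda^T(y-b_0\gamma_{\beta_0}^Ty)=-\lambda^Ty.$$

CHM form $\mathcal H_3$, $\mathcal M$ and $\mathcal G$ by applying the left side to the $u$, $v$ and $t$ terms. So $\mathcal H_3+\mathcal M=-\phi$ and $\mathcal G=-\tau$, and the variances agree.

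### 6.5 Why a Condition on the Weights Is Needed When $\beta_0=0$

Let $J=2$, $\beta_0=0$, $m(x)=x$ and $h=n^{-1/5}$. Let $X_1,X_2,\epsilon$ be independent standard normal variables, and let $K$ be uniform on $[-\sqrt3,\sqrt3]$. Take a smooth, compactly supported $w_2\ge0$ equal to one on $[0,1]$, and let $w_1=x^{12}w_2$. Put

$$\widehat m_1=m,\qquad \widehat m_2(x)=Z(x)=n^{-1}\sum_iK_h(X_{i2}-x)\epsilon_i .$$

All of CHM's conditions hold, and $\Sigma_{EIV}>0$. The EIV criterion is

$$Q_n(\beta)=\int w_2\,\frac{x^{12}}{x^{12}+\beta^2}\,(Z-\beta x)^2\,d\mu_n .$$

Suppose that $n^{1/2}\widehat\beta$ had a nondegenerate normal limit. Then $|\widehat\beta|$ would have exact order $n^{-1/2}$ in probability. Since $E\|Z\|_n^2\le C/(nh)$, the first order condition would give

$$|\widehat\beta|\int\frac{w_2\,x^{12}}{(x^{12}+\widehat\beta^2)^2}\,(Z-\widehat\beta x)^2\,d\mu_n\le C\|Z-\widehat\beta x\|_n=O_P(n^{-2/5}). \tag{11}$$

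Restrict the integral to $I_n=[n^{-1/12},2n^{-1/12}]$. There the fraction has exact order $n$, and $\int_{I_n}\widehat\beta^2x^2d\mu_n=O_P(n^{-1-1/12})$.

With probability tending to one, $\mu_n(I_n)$ has exact order $n^{-1/12}$, and every kernel window centered in $[0,1]$ contains of order $nh$ of the $X_{i2}$. Given the regressors, $\int_{I_n}Z^2d\mu_n$ is then a nonnegative Gaussian quadratic form with mean of exact order $n^{-4/5-1/12}$. By Chernoff's bound, such a form falls below $\eta$ times its mean with probability at most $C\eta^{1/2}$.

The left side of (11) is therefore at least of order $n^{1/2-4/5-1/12}=n^{-23/60}$ in probability. This contradicts the bound $O_P(n^{-24/60})$, so the asserted normal limit fails.
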